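# A short proof of the $H_\infty$ tracking theorem for dual quaternion kinematic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the $H_\infty$ tracking theorem of Figueredo, Adorno and Ishihara for robot manipulators. The setting is theirs: any commanded twist that the Jacobian cannot produce counts as a disturbance, the sign of the error is chosen to avoid unwinding, and control effort refers to the feedback term with a common gain. The orientation and translation errors obey the same scalar energy balance. Exponential stability is read off this balance, and disturbance attenuation follows from the Cauchy–Schwarz inequality, whose constant is the controller gain. The equality case shows that no smaller gain works, which yields the minimum effort property. No matrix inequalities or optimization of Lyapunov weights are needed.

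## 1. Introduction

A task-space controller should keep the end-effector near its desired pose despite disturbances, without using more gain than necessary. Building on Figueredo et al. (2013), Figueredo, Adorno and Ishihara (2021, Theorem 1) obtained such a controller in unit dual quaternions, with gains given in closed form by the prescribed attenuation levels.

Their proof, the only one known to us, differentiates a weighted Lyapunov function in the components of the dual quaternion and reduces the result with the unit-norm constraints and vector identities. It then expresses attenuation through two matrix inequalities acting on quaternion vectors, takes Schur complements, and minimizes over the weights. This shows that the gains are the smallest ones certified by those inequalities.

A shorter route is offered by passivity. The quaternion kinematics is passive from the angular velocity to the vector part of the quaternion (Egeland and Godhavn, 1994), and Fujita et al. (2007) used the analogous property on $SE(3)$ for $L_2$-gain analysis. The passage from output strict passivity to an $L_2$ bound is a textbook argument (Khalil, 2002, Lemma 6.5). Up to constant factors, the two energies used below are those of Kussaba et al. (2017) and Figueredo et al. (2021). Yago Nieto et al. (2026) also evaluate the energy of the dual part through the position error, for a related controller. Our lower bound adapts the familiar observation that an $L_2$ gain is at least the steady-state gain. These ideas are not ours, but every step that uses them is proved below.

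### 1.1. Statement of contributions

Under the conventions of the original theorem, recalled in Section 3, the contributions are:

1. A proof of all three of its assertions from one energy balance and the Cauchy–Schwarz inequality, treating orientation and translation together.
2. A stronger minimality statement, obtained by the same argument. For the closed-loop error system, no locally Lipschitz static feedback that meets the attenuation levels has a smaller angular or translational part at any error pose.

## 2. Preliminaries

Pure quaternions are identified with vectors of $\mathbb R^3$, so that $uv=-\langle u,v\rangle+u\times v$. Dual quaternions are underlined, $\varepsilon^2=0$, and $*$ denotes conjugation. A pose is a unit dual quaternion $\underline x=r+\frac12\varepsilon pr$, with $r$ a unit quaternion and $p$ pure. Its inverse is $\underline x^*$, and the poses form the connected manifold $\mathbb S^3\times\mathbb R^3$.

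A twist is an element $\underline\xi=\omega+\varepsilon\nu$ with $\omega,\nu$ pure, and $\operatorname{vec}_6\underline\xi\in\mathbb R^6$ stacks $\omega$ and $\nu$. A motion has twist $\underline\xi$ when $\dot{\underline x}=\frac12\underline\xi\,\underline x$. Equivalently,

$$\dot r=\tfrac12\omega r,\qquad \dot p=\nu+\omega\times p. \tag{1}$$

The first equation is the primary part. The second follows by substituting it into the dual part, $\dot pr+p\dot r=\nu r+\frac12\omega pr$.

## 3. Disturbance Model and Control Objectives

Consider a manipulator with joint vector $q\in\mathbb R^n$ and Jacobian $J\in\mathbb R^{6\times n}$. Its end-effector pose $\underline x$ has twist

$$\operatorname{vec}_6^{-1}(J\dot q)+\underline v_w+\underline v_c,$$

where $\underline v_w=v_w+\varepsilon v_w'$ and $\underline v_c=v_c+\varepsilon v_c'$ model the twist and pose uncertainties. The desired pose $\underline x_d(t)$ has twist $\underline\xi_d$.

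### 3.1. Tracking Error

Write

$$\tilde{\underline x}=\underline x\,\underline x_d^*=\tilde r+\tfrac12\varepsilon\tilde p\tilde r,\qquad \tilde r=\eta+\mu,$$

with $\eta$ real and $\mu$ pure. The error is $\tilde{\underline z}=1-\tilde{\underline x}=\tilde z+\varepsilon\tilde z'$, so that

$$\|\tilde z\|^2=2(1-\eta),\qquad \|\tilde z'\|^2=\tfrac14\|\tilde p\|^2. \tag{2}$$

The orientation and translation outputs are $\mathscr O=\operatorname{Im}\tilde z=-\mu$ and $\mathscr T=\tilde p$.

Let $J^+$ be the Moore–Penrose pseudo-inverse of $J$. A feedback twist $\underline u(\tilde{\underline x})$ defines the controller

$$\dot q=J^+\operatorname{vec}_6\!\big(\underline u(\tilde{\underline x})+\tilde{\underline x}\,\underline\xi_d\,\tilde{\underline x}^*\big). \tag{3}$$

By the product rule, the twist of $\tilde{\underline x}$ is that of $\underline x$ minus $\tilde{\underline x}\,\underline\xi_d\,\tilde{\underline x}^*$. The closed loop is therefore

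$$\dot{\tilde{\underline x}}=\tfrac12\big(\underline u(\tilde{\underline x})+\underline v_w+\underline v_c\big)\tilde{\underline x}. \tag{4}$$

Solutions are absolutely continuous, and differential relations hold almost everywhere. We keep two conventions of Figueredo et al. (2021).

* **Rank.** Equation (4) is exact when $J$ has full row rank. Otherwise the residual $(JJ^+-I)s$, where $s$ is the vector multiplying $J^+$ in (3), is included in $\underline v_w$.
* **Sign.** If $\eta(0)<0$, the error $1+\tilde{\underline x}$ is used. This amounts to replacing $\underline x_d$ by $-\underline x_d$, which describes the same physical motion. Thus we may assume $\eta(0)\ge0$ (see also Remark 1).

### 3.2. Performance Requirements

**Definition 1.** Given $\gamma_{\mathcal O1},\gamma_{\mathcal O2},\gamma_{\mathcal T1},\gamma_{\mathcal T2}>0$, system (4) has *$H_\infty$ tracking performance* if both conditions below hold.

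1. Without disturbances, $\tilde{\underline z}=0$ is exponentially stable.
2. For all square-integrable disturbances, the solution with $\tilde{\underline z}(0)=0$ exists on $[0,\infty)$ and satisfies

$$\int_0^\infty\|\mathscr O\|^2dt\le\int_0^\infty\big(\gamma_{\mathcal O1}^2\|v_w\|^2+\gamma_{\mathcal O2}^2\|v_c\|^2\big)dt,$$

$$\int_0^\infty\|\mathscr T\|^2dt\le\int_0^\infty\big(\gamma_{\mathcal T1}^2\|v_w'\|^2+\gamma_{\mathcal T2}^2\|v_c'\|^2\big)dt.$$

As in the original proof, the *instantaneous control effort* is $\|J^+\operatorname{vec}_6\underline u\|$, the norm of the feedback part of (3). It is compared, at a given state, among controllers that use one common gain for orientation and translation. Remark 2 shows why this reading is needed.

## 4. $H_\infty$ Control Theorem

**Theorem 1 ($H_\infty$ tracking control).** *For $\gamma_{\mathcal O1},\gamma_{\mathcal O2},\gamma_{\mathcal T1},\gamma_{\mathcal T2}>0$, consider the closed loop (4) with*

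$$\underline u=\kappa_{\mathcal O}\mathscr O-\varepsilon\kappa_{\mathcal T}\mathscr T, \tag{5}$$

*where $\kappa_{\mathcal O}=(\gamma_{\mathcal O1}^{-2}+\gamma_{\mathcal O2}^{-2})^{1/2}$ and $\kappa_{\mathcal T}=(\gamma_{\mathcal T1}^{-2}+\gamma_{\mathcal T2}^{-2})^{1/2}$.*

*(i) Condition 1 holds. More precisely, without disturbances,*

$$\|\tilde z(t)\|^2\le\|\tilde z(0)\|^2e^{-\kappa_{\mathcal O}(1+\eta(0))t/2},\qquad \|\tilde z'(t)\|^2=\|\tilde z'(0)\|^2e^{-2\kappa_{\mathcal T}t}.$$

*Under the sign convention, the first rate is at least $\kappa_{\mathcal O}/2$.*

*(ii) Condition 2 holds.*

*(iii) If (4) satisfies Condition 2 with a locally Lipschitz feedback $\underline f(\tilde{\underline x})=f_{\mathcal O}+\varepsilon f_{\mathcal T}$ in place of $\underline u$, then at every error pose*

$$\|f_{\mathcal O}\|\ge\kappa_{\mathcal O}\|\mathscr O\|,\qquad \|f_{\mathcal T}\|\ge\kappa_{\mathcal T}\|\mathscr T\|. \tag{6}$$

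*In particular, $\kappa_{\mathcal O}$ and $\kappa_{\mathcal T}$ are the smallest positive gains for which a feedback of the form (5) satisfies Condition 2. If all four levels equal $\gamma$, the gain $\sqrt2/\gamma$ minimizes the instantaneous control effort among all common gains that satisfy Definition 1.*

*Proof.* By (4) and (5), the twist $\omega+\varepsilon\nu$ of $\tilde{\underline x}$ is given by

$$\omega=v_w+v_c-\kappa_{\mathcal O}\mu,\qquad \nu=v_w'+v_c'-\kappa_{\mathcal T}\tilde p.$$

Solutions exist for all $t\ge0$, because $\tilde r$ stays on the unit sphere and, by (1), $\tilde p$ solves a linear equation with locally integrable coefficients. Also by (1),

$$\frac{d}{dt}\,2(1-\eta)=-\operatorname{Re}(\omega\tilde r)=\langle\mu,\omega\rangle,\qquad \frac{d}{dt}\,\tfrac12\|\tilde p\|^2=\langle\tilde p,\nu+\omega\times\tilde p\rangle=\langle\tilde p,\nu\rangle.$$

Hence both channels obey the energy balance

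$$\dot W=\langle y,a+b\rangle-\kappa\|y\|^2, \tag{7}$$

with the symbols taken from either row of the following table.

| Channel | $W$ | $y$ | $a,\ b$ | $\kappa$ | $\gamma_1,\ \gamma_2$ |
|---|---|---|---|---|---|
| Orientation | $2(1-\eta)$ | $\mu$ | $v_w,\ v_c$ | $\kappa_{\mathcal O}$ | $\gamma_{\mathcal O1},\ \gamma_{\mathcal O2}$ |
| Translation | $\frac12\lVert\tilde p\rVert^2$ | $\tilde p$ | $v_w',\ v_c'$ | $\kappa_{\mathcal T}$ | $\gamma_{\mathcal T1},\ \gamma_{\mathcal T2}$ |

**(Exponential stability)** For $a=b=0$, (7) reads $\dot W=-\kappa\|y\|^2$. In translation, $\|y\|^2=2W$. In orientation, $\dot W\le0$ means that $\eta$ is nondecreasing, so

$$\|y\|^2=1-\eta^2=\tfrac12(1+\eta)W\ge\tfrac12(1+\eta(0))W.$$

Integrating and using (2) gives (i).

**(Disturbance attenuation)** Let $\rho=(\gamma_1^2\|a\|^2+\gamma_2^2\|b\|^2)^{1/2}$. Since $\kappa^2=\gamma_1^{-2}+\gamma_2^{-2}$, the Cauchy–Schwarz inequality gives

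$$\|a+b\|\le\|a\|+\|b\|\le\kappa\rho. \tag{8}$$

Thus (7) yields

$$\dot W\le\kappa\big(\rho\|y\|-\|y\|^2\big)\le\tfrac\kappa2\big(\rho^2-\|y\|^2\big).$$

As $W(0)=0$ and $W\ge0$, we obtain $\int_0^T\|y\|^2dt\le\int_0^T\rho^2dt$ for every $T$. This proves (ii).

**(Minimum instantaneous control effort)** We let the disturbance carry the error to an arbitrary pose $\underline g$ and hold it there. Choose a smooth curve $\tilde{\underline x}(t)$, with twist $\underline\zeta$, such that $\tilde{\underline x}(0)=1$ and $\tilde{\underline x}(t)=\underline g$ for $t\ge1$. Given $L>0$, apply the total disturbance $\underline\zeta-\underline f(\tilde{\underline x})$ on $[0,1+L]$, and zero afterwards. Split its component $d$ in each channel so that (8) is an equality:

$$a=\frac{d}{\kappa^2\gamma_1^2},\qquad b=\frac{d}{\kappa^2\gamma_2^2},\qquad\text{so that}\qquad a+b=d,\quad \rho=\frac{\|d\|}{\kappa}.$$

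These disturbances are square-integrable. By uniqueness, the solution of (4) with feedback $\underline f$ follows the chosen curve until time $1+L$. On $[1,1+L]$ we have $d=-f(\underline g)$, where $f$ is the component of $\underline f$ in the channel. Condition 2 therefore implies

$$\kappa^2L\,\|y(\underline g)\|^2\le\int_0^1\|d\|^2dt+L\,\|f(\underline g)\|^2.$$

The integral does not depend on $L$. Dividing by $L$ and letting $L\to\infty$ proves (6).

For a feedback of the form (5) with positive gains $k_{\mathcal O},k_{\mathcal T}$, (6) says that $k_{\mathcal O}\ge\kappa_{\mathcal O}$ and $k_{\mathcal T}\ge\kappa_{\mathcal T}$. If all levels equal $\gamma$, an admissible common gain thus satisfies $k\ge\sqrt2/\gamma$. Its effort $k\|J^+\operatorname{vec}_6(\mathscr O-\varepsilon\mathscr T)\|$ is least at $k=\sqrt2/\gamma$, which is admissible by (i) and (ii). ∎

The remarks below concern the scope of the statement and are not used in the proof.

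**Remark 1 (Switching the sign online).** Suppose that $\tilde{\underline x}$ is replaced at each instant by $\sigma\tilde{\underline x}$, where $\sigma=\pm1$ and $\sigma\eta=|\eta|$. Then (7) holds along every solution with $W=2(1-|\eta|)$ and $y=\sigma\mu$, because the derivatives of $\eta$ and $|\eta|$ both vanish almost everywhere on $\{\eta=0\}$. The translation channel is unchanged. Hence the estimates in (i) and (ii) persist, with $|\eta(0)|$ in place of $\eta(0)$. The gains remain minimal, since the test curve can be chosen inside $\{\eta>0\}$.

**Remark 2 (Meaning of minimum effort).** The joint-space assertion fails in general if the feedforward term is counted, or if unequal gains may compete. To see this, let $J$ have full row rank and put $\kappa=\sqrt2/\gamma$. Larger gains also satisfy Definition 1, by Theorem 1 applied with smaller levels.

* Suppose that at some instant $\tilde{\underline x}\,\underline\xi_d\,\tilde{\underline x}^*=2\kappa(\mu+\varepsilon\tilde p)\ne0$. Then the common gain $2\kappa$ gives $\dot q=0$, whereas the gain $\kappa$ gives $\dot q\ne0$.
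* Put $A=J^+\operatorname{vec}_6\mu$ and $B=J^+\operatorname{vec}_6(\varepsilon\tilde p)$. If the off-diagonal $3\times3$ block of $(JJ^T)^{-1}$ is nonzero, some error satisfies $\langle A,B\rangle<-\|A\|^2$. At that error, $\|k_{\mathcal O}A+\kappa B\|$ decreases when $k_{\mathcal O}$ is raised slightly above $\kappa$.

## 5. Further Discussions and Conclusions

The balance (7) is equivalent to the Lyapunov derivative found by Figueredo et al. (2021). The simplification lies in how it is reached and used:

*a)* In the variables $(\tilde r,\tilde p)$, the only coupling term is $\omega\times\tilde p$, which is orthogonal to $\tilde p$. This one-line observation replaces the component computation of their Appendix A.

*b)* The gain $(\gamma_1^{-2}+\gamma_2^{-2})^{1/2}$ is the constant in (8). That inequality replaces the Lyapunov weights, the matrix inequalities, their extension to quaternion vectors, and the Schur complements.

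*c)* The equality case of (8) replaces the minimization over the weights. It also proves more: in the closed-loop error system, smaller gains violate the attenuation requirement itself, so no other choice of Lyapunov function could improve them.
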